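# How Little Exploration Is Enough? Admissible Bonuses Decay Like $1/n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms add to each empirical mean a bonus that shrinks with the visit count $n$, usually like $1/\sqrt n$. Chen and Lu (2023) conjectured that a faster decay performs better. We determine the decay for Gaussian bandits with discounted regret, with no prior and no knowledge of the gaps, by asking which bonuses cannot be beaten on all instances at once. With two arms, every such bonus that vanishes at infinity is either identically zero or $(\kappa+o(1))/n$, for an explicit constant $\kappa$ depending on the discount rate. With any number of arms, a vanishing bonus that ever exceeds $\kappa/n$ is beaten on every nontrivial instance. Conversely, the flat-prior Gittins bonus is admissible among all policies for every number of arms, so no Stein paradox arises. We also give an explicit wrapper that never increases the regret of a symmetric, shift-invariant two-armed algorithm. Applied to UCB, it lowers the regret on every nontrivial instance and removes the logarithmic factor from the worst case.

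## 1 Introduction

An index policy for the multi-armed bandit scores each arm by *empirical mean + exploration bonus* and pulls the arm with the best score. The standard bonus is the width of a confidence interval, of order $1/\sqrt n$ after $n$ pulls.

Chen and Lu (2023) questioned this choice. They proposed UCB$^\tau$, whose bonus decays like $1/n^\tau$, and found in simulations that $\tau>1/2$ does better. They suggested that relationships between arms allow exploration to stop early, particularly when there are many arms. They also advocated discounted regret as a measure of performance.

Their analysis does not say which exponent is right. It needs knowledge of the gaps when $\tau>1/2$, and with that knowledge their bound approaches the constant of Lai and Robbins (1985) for every $\tau\ge1/2$.

We use a criterion that does separate the exponents. Following Wald (1950), a policy is *admissible* if no other policy has regret at most as large on every instance and smaller on some. Two questions arise. Which bonuses are admissible? And can a policy that exploits relationships between arms beat every bonus once there are enough arms, as the estimator of Stein (1956) beats the sample mean in three dimensions?

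**Outline of Contributions.** For a discount rate $\lambda>0$, define

$$
\kappa\triangleq\sum_{k=1}^\infty\frac{e^{-\lambda k}}{\sqrt{2\pi k}}. \tag{1}
$$

This constant is at most $1/\sqrt{2\lambda}$ and is asymptotic to it as $\lambda\to0$.

- *The exponent is one.* With two arms, a non-constant bonus is strictly dominated unless it equals $(\kappa+o(1))/n$ up to an additive constant (Theorem 4). With any number of arms, a vanishing bonus is strictly dominated if it exceeds $\kappa/n$ at a single $n$ (Theorem 3).
- *There is no Stein paradox.* The Gittins index for the flat prior has a bonus $(\kappa+o(1))/n$, and its index policy is admissible for every number of arms (Theorem 5). No use of relationships between arms improves on it uniformly.
- *The improvement is constructive.* Algorithm 1 never increases the regret of an invariant two-armed policy (Theorem 1). It reduces the worst-case regret of UCB by a factor of order $\sqrt{\log(1/\lambda)}$ (Theorem 2).

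Apart from Theorem 2, all results hold at every fixed $\lambda$.

**Limitation.** Rewards are Gaussian with known variance. Bonuses that decay too fast are excluded only for two arms. For three or more arms we treat bonuses that depend on the count and on $\lambda$, but not on the current round, and the improvement we exhibit may be small. We do not decide whether the zero bonus is admissible.

**Takeaway for practitioners.** In a two-armed experiment, do not pull an arm with $n$ samples that trails by more than $\kappa/n$. Pull the leader and save its reward for later.

> **Algorithm 1: Veto$(\pi)$, for two arms**
>
> **Input:** a policy $\pi$ and thresholds $k_t\ge0$.
>
> Simulate $\pi$ on its own clock, and keep a queue of rewards for each arm. Compute the counts $N_a$ and means $\hat\mu_a$ from all real pulls. When $\pi$ requests arm $a$, let $b$ be the other arm and $t$ the current real round.
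>
> 1. If the queue of $a$ is nonempty, move its oldest reward to $\pi$. No round is used.
> 2. Otherwise, if $\hat\mu_b-\hat\mu_a>k_t/N_a$, *veto*: pull $b$, queue the reward, and reconsider the request.
> 3. Otherwise, pull $a$ and give the reward to $\pi$.

## 2 Formalism

**Notation.** We write $[K]=\{1,\dots,K\}$, $\beta=e^{-\lambda}$ and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$. The constant $C$ depends only on $K$ and $\lambda$, and may change from line to line.

### 2.1 Warm-up: Gaussian MAB

An instance is a vector $\mu\in\mathbb R^K$, with $K\ge2$. Arm $a$ has a stream of independent $\mathcal N(\mu_a,1)$ rewards, and each pull reveals the next one. Its gap is $\Delta_a=\max_j\mu_j-\mu_a$.

As in UCB$^\tau$, every policy begins with one sample of each arm. We omit this common cost and number the later rounds $t=1,2,\dots$. A policy chooses $A_t$ from the history and a random seed. Its $\lambda$-regret is

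$$
R^\lambda(\mu,\pi)\triangleq\sum_{t=1}^\infty\beta^t\,\mathbb E[\Delta_{A_t}].
$$

### 2.2 Admissibility and Invariance

**Definition 1.** A policy $\pi'$ *dominates* $\pi$ if $R^\lambda(\mu,\pi')\le R^\lambda(\mu,\pi)$ for all $\mu$, with strict inequality for some $\mu$. It *strictly dominates* $\pi$ if the inequality is strict whenever the means are not all equal. A policy is *admissible* if no policy dominates it.

**Definition 2.** A policy is *invariant* if it has the following two properties.

- For each seed, adding one constant to all rewards leaves its actions unchanged.
- Permuting the reward streams permutes the law of its actions accordingly.

Competitors in Definition 1 need not be invariant.

### 2.3 Index Policies

A *bonus* is any function $c:\{1,2,\dots\}\to\mathbb R$. It may depend on $\lambda$. The policy $\pi^c$ pulls an arm maximizing $I_a=\hat\mu_a+c(N_a)$, breaking ties at random. It is invariant, and adding a constant to $c$ does not change it.

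The *Gittins bonus* is

$$
c_\lambda(n)\triangleq\sup_{\sigma\ge1}\frac{\mathbb E\sum_{0\le i<\sigma}\beta^i\theta}{\mathbb E\sum_{0\le i<\sigma}\beta^i},
$$

where $\theta\sim\mathcal N(0,1/n)$ and $\sigma$ is a stopping time for conditionally independent $\mathcal N(\theta,1)$ observations. Thus $\hat\mu_a+c_\lambda(N_a)$ is the index of Gittins (1979) under the flat prior. We write $\pi^*=\pi^{c_\lambda}$. Lemma B.3 shows that

$$
0\le c_\lambda(n)\le\kappa/n,\qquad nc_\lambda(n)\to\kappa. \tag{2}
$$

## 3 Regret Analysis

### 3.1 Distribution-dependent regret

Suppose a policy is about to pull a trailing arm that has $n$ samples, and will keep pulling it until some stopping time. We move the policy's next pull of the leader ahead of this run.

Adaptive stopping favors the trailing arm, since long runs occur when it is good. This advantage is worth at most $\kappa/n$, whatever the stopping rule. Pairing each history with its mirror image turns that bound into a comparison on each instance.

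**Theorem 1.** *Let $K=2$ and let $\pi$ be invariant.*

*(a) If $k_t\ge\kappa$ for all $t$, then $R^\lambda(\mu,\mathrm{Veto}(\pi))\le R^\lambda(\mu,\pi)$ for all $\mu$. If a veto has positive probability, then $\mathrm{Veto}(\pi)$ strictly dominates $\pi$.*

*(b) If $k_t=7\sqrt t$, then for all $\mu$,*

$$
\int_0^\infty R^\lambda(\mu,\mathrm{Veto}(\pi))\,d\lambda\le\int_0^\infty R^\lambda(\mu,\pi)\,d\lambda .
$$

**Remark 1.** Part (a) covers UCB$^\tau$ with its original bonus $(\alpha\log t/n)^\tau$, for all $\alpha,\tau>0$. With positive probability one arm is pulled for a long time and then leads by slightly more than $\kappa$. UCB$^\tau$ then requests the other arm, which still has one sample. So it is strictly dominated.

**Remark 2.** The wrapper in part (b) has no parameter. Its threshold $\sqrt t/n$ has the shape of the bonus used in AlphaGo Zero (Silver et al., 2017).

### 3.2 Minimax regret

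The gain from Theorem 1 can be of larger order than the regret that remains.

**Theorem 2.** *Let $K=2$, $\alpha>2$, $c(n)=\sqrt{\alpha\log(1/\lambda)/n}$ and $k_t=\kappa$. For every $\lambda<1$, $\mathrm{Veto}(\pi^c)$ strictly dominates $\pi^c$. As $\lambda\to0$,*

$$
\sup_\mu R^\lambda(\mu,\pi^c)=\Omega\Big(\sqrt{\lambda^{-1}\log(1/\lambda)}\Big),\qquad
\sup_\mu R^\lambda(\mu,\mathrm{Veto}(\pi^c))=O\big(\lambda^{-1/2}\big).
$$

## 4 Admissibility Analysis

### 4.1 The price of over-exploration

**Theorem 3.** *Let $K\ge2$. If $c(n)-c(m)>\kappa/n$ for some $n<m$, then $\pi^c$ is strictly dominated. In particular, if $c(n)\to0$ and $\pi^c$ is admissible, then $c(n)\le\kappa/n$ for every $n$.*

### 4.2 The exact decay

**Theorem 4.** *Let $K=2$ and let $c$ be any non-constant bonus. Then $\pi^c$ is strictly dominated unless $c$ has a finite limit $c_\infty$ and*

$$
c(n)=c_\infty+\frac{\kappa+o(1)}{n}.
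$$

No monotonicity or smoothness of $c$ is assumed. The proof considers small modifications of $\pi^c$ at near-ties of the two indices. If no mixture of them helps on every instance, a separation argument gives a measure on gaps under which all of them break even. Analyticity forces this measure to charge arbitrarily small gaps. A random-walk identity then identifies the constant.

### 4.3 No Stein paradox

The policy $\pi^*$ is Bayes only for an improper prior, which does not imply admissibility. The sample mean is Bayes for the same prior and is an inadmissible estimator when $K\ge3$.

**Theorem 5.** *Let $K\ge2$. If $R^\lambda(\mu,\pi)\le R^\lambda(\mu,\pi^*)$ for all $\mu$, then $\pi$ takes the same actions as $\pi^*$ almost surely on every instance. In particular, $\pi^*$ is admissible.*

The difference from estimation is that an arm far below the leader has almost no effect on decisions. We can therefore cut off the flat prior one gap at a time, on widely separated scales, and each cutoff costs as little as it would in one dimension.

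**Remark 3.** The constant in Theorem 1(a) is sharp. Take a constant threshold $k<\kappa$. By Eq. (2) there are $n<m$ with $c_\lambda(n)-c_\lambda(m)>k/n$, so $\pi^*$ is vetoed with positive probability (Lemma B.4). By Theorem 5, the wrapper then increases the regret on some instance.

## 5 Discussion

| Bonus ($A>0$) | Status | Source |
|---|---|---|
| $A/n^\tau$ with $0<\tau<1$ | strictly dominated for all $K$ | Theorem 3 |
| $A/n$ with $A>\kappa$ | strictly dominated for all $K$ | Theorem 3 |
| $c_\lambda(n)\sim\kappa/n$ | admissible for all $K$ | Theorem 5 |
| $A/n$ with $A<\kappa$ | strictly dominated for $K=2$ | Theorem 4 |
| $A/n^\tau$ with $\tau>1$ | strictly dominated for $K=2$ | Theorem 4 |

*Table 1: Admissibility of exploration bonuses.*

**The conjecture of Chen and Lu.** The standard bonus does decay too slowly, and this can be exploited on every instance without knowing the gaps. Faster decay is not always better, however: $\tau=1$ is the only positive exponent that survives. Relationships between arms, which Algorithm 1 uses, give a uniform improvement over UCB but none over the Gittins bonus.

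**Open problem.** For $K\ge3$, is $c_\lambda$ the only admissible non-constant bonus, up to an additive constant? Does a Stein paradox appear in reinforcement learning, where the regrets of several states add up?

## Appendix A. Related Works

The $1/n$ decay of the Gaussian Gittins index is classical. Bather (1983) showed that the continuous-time bonus is at most $1/(n\sqrt{2\lambda})$ and asymptotic to it. Yao (2006) gave bounds and approximations in discrete time, and reproduced Gittins's numerical estimates of $\lim_n n\sqrt{1-\beta}\,c_\lambda(n)$. These are $0.227$ for $\beta=0.5$ and $0.345$ for $\beta=0.7$, in agreement with Eq. (1). Russo (2019) showed that the index approaches a confidence bound when $n$ is fixed and $\lambda\to0$. Lattimore (2016) proved frequentist regret bounds for its finite-horizon version.

Bonuses of order $1/n$ also appear in reinforcement learning, with Bayesian guarantees (Kolter and Ng, 2009) and minimax guarantees (Lee and Oh, 2025). Those results show that such a bonus suffices for a given purpose. Theorem 4 shows that the decay and its constant are necessary, without any prior.

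Uniform domination has been studied for error exponents in best-arm identification (Wang et al., 2024; Imbens et al., 2025). For cumulative regret, Lattimore (2015) described the trade-off between worst-case regrets against different arms. Salomon et al. (2011) showed that one cannot in general match the better of two policies on each instance. Gore and Kalyanakrishnan (2026) showed that indices updated only when their arm is pulled, from its own history, cannot have logarithmic undiscounted regret. We know of no earlier admissibility results for exploration bonuses or for the flat-prior Gittins policy.

Several of our tools are borrowed. Simulating a policy through reward queues follows Joulani et al. (2013) and Mandel et al. (2015). Interchange arguments and charges come from proofs of the index theorem (Gittins, 1979; Weber, 1992). Theorem 5 uses the method of Blyth (1951), guided by the link between admissibility and recurrence in Brown (1971). The lower bound in Theorem 2 is a discounted version of a known property of UCB (Kalvit and Zeevi, 2021).

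## Appendix B. Technical Results

Under $\mathbb P_u$, let $(S_i)_{i\ge0}$ be a random walk from $0$ with $\mathcal N(u,1)$ steps. Let $G$ be independent of everything else, with $\mathbb P(G\ge i)=\beta^i$ for $i\ge0$. A *stopping rule* $\sigma$ takes values in $\{1,2,\dots,\infty\}$ and may be randomized. Its *survival function* is

$$
w(u)\triangleq\mathbb P_u(G<\sigma)=\mathbb E_u[1-\beta^\sigma]\in[1-\beta,1].
$$

The *first descent* is the rule $\min\{i\ge1:S_i<0\}$.

**Fact B.1** (Kac, 1954). $\mathbb E_0\min_{i\le n}S_i=-\sum_{k=1}^n(2\pi k)^{-1/2}$. Hence $\mathbb E_0\min_{i\le G}S_i=-\kappa$.

**Lemma B.2.**

*(a) $\sup_\sigma\mathbb E_0[S_G\mid G<\sigma]=\kappa$.*

*(b) Every survival function satisfies $w'(u)=\mathbb E_u[S_G-uG;\,G<\sigma]$ and $|w'|\le\kappa w$.*

*(c) Every survival function satisfies $|w^{(k)}|\le k!\,\lambda^{-k/2}$. So survival functions are real analytic, and their pointwise convergence implies locally uniform convergence of the functions and their derivatives.*

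*Proof.* (a) Let $Y=S_G-\min_{i\le G}S_i$. Then $Y\ge S_G$ and $\mathbb E_0Y=\kappa$. On $\{G\ge\sigma\}$ we have $Y\ge S_G-\min_{\sigma\le i\le G}S_i$. By memorylessness and the strong Markov property, the right side has conditional mean $\kappa$. Hence

$$
\mathbb E_0[S_G;G<\sigma]\le\mathbb E_0[Y;G<\sigma]\le\kappa\,\mathbb P_0(G<\sigma).
$$

Both inequalities are equalities for the first descent.

(b), (c) For $i\ge1$, differentiating the Gaussian likelihood gives

$$
\frac{d^k}{du^k}\mathbb P_u(\sigma>i)=i^{k/2}\,\mathbb E_u\Big[H_k\Big(\frac{S_i-ui}{\sqrt i}\Big);\sigma>i\Big],
$$

where $H_k$ is the Hermite polynomial with Gaussian second moment $k!$. Average over $i=G$. The case $k=1$, with (a) applied to $\pm(S_i-ui)$, gives (b). Cauchy–Schwarz and $\mathbb EG^k\le k!\,\lambda^{-k}$ give (c). ∎

**Lemma B.3.** *Eq. (2) holds.*

*Proof.* The posterior mean of $\theta$ after $i$ observations is $n^{-1}\sum_{k\le i}a_k\xi_k$. Here the $\xi_k$ are independent standard Gaussians and $a_k=n/\sqrt{(n+k-1)(n+k)}<1$. So

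$$
nc_\lambda(n)=\sup_\sigma\mathbb E\Big[\sum_{k\le G}a_k\xi_k\Bigm|G<\sigma\Big].
$$

Taking $\sigma=1$ gives $c_\lambda\ge0$. As in Yao (2006), add independent noise that raises the variance of each term to one. This leaves the expectation unchanged, so Lemma B.2(a) gives $nc_\lambda(n)\le\kappa$. Finally,

$$
|nc_\lambda(n)-\kappa|\le(1-\beta)^{-1}\,\mathbb E\sum_{k\le G}(1-a_k)|\xi_k|\to0.\qquad∎
$$

**Lemma B.4.** *Let $K=2$ and fix counts $(n,m)$. Given any values of the means of the first $n$ and $m$ rewards of the two arms, $\pi^c$ reaches these counts with positive probability.*

*Proof.* Given these two means, the earlier empirical means have a positive joint density. So with positive probability, all earlier indices of both arms exceed both final indices. In that case neither arm passes its target count before the other has reached its own. ∎

**Fact B.5** (Weber, 1992; Lattimore and Szepesvári, 2020, Section 35.4). Give the arms independent Gaussian priors. Define the *charge* of a pull as the smallest Gittins index that its arm has had up to that pull. For every policy, the expected discounted reward is at most the expected discounted charge, with equality for the Gittins policy. On fixed reward streams, the Gittins policy maximizes the sum of the first $i$ charges for every $i$.

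## Appendix C. Proofs in Section 3

### The swap formula

Let $K=2$ and let $\pi$ be invariant. Fix counts $n$ for arm $a$ and $m$ for arm $b$, so that the round is $t=n+m-1$. Put

$$
p=\frac m{n+m},\qquad q=1-p,\qquad \ell=np,\qquad \delta=\mu_b-\mu_a.
$$

Decompose the $n+m$ rewards and the seed into three independent parts:

- the difference $D=\hat\mu_b-\hat\mu_a\sim\mathcal N(\delta,1/\ell)$;
- the pooled mean $M=\mu_a+p\delta+\zeta$, where $\zeta\sim\mathcal N(0,1/(n+m))$;
- the within-arm residuals and the seed, denoted $\mathbf r$, whose law does not depend on $\mu$.

Let $\mathcal E$ be a shift-invariant set of histories in which $\pi$ reaches these counts and then selects $a$. As an event, it depends only on $(D,\mathbf r)$. On $\mathcal E$, the policy pulls $a$ for $\sigma\ge1$ rounds and then pulls $b$ if $\sigma<\infty$.

The *swap* pulls $b$ first, stores the reward, and gives it to $\pi$ when $\pi$ requests it. This lowers the regret by $\delta\beta^t(1-\beta^\sigma)$.

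Given $(D,\mathbf r)$, invariance makes $\sigma$ a fixed stopping rule for the future rewards of $a$ minus $M$. Given $\zeta$, these are $\mathcal N(-p\delta-\zeta,1)$. Let $w$ be the survival function of this rule.

We always swap on the mirror image of $\mathcal E$ as well, with the arms exchanged. Its contribution is the same with $-\delta$ in place of $\delta$. The total expected gain is therefore

$$
\beta^t\delta\int_{\mathcal E}\mathbb E_\zeta\Big[e^{-\ell(D-\delta)^2/2}\,w(-p\delta-\zeta)-e^{-\ell(D+\delta)^2/2}\,w(p\delta-\zeta)\Big]\,dQ, \tag{3}
$$

where $dQ=\sqrt{\ell/2\pi}\;dD\,\mathbb P(d\mathbf r)$.

This expression is even in $\delta$. For $\delta>0$, Lemma B.2(b) bounds the ratio of the second term in the bracket to the first by

$$
e^{-2\ell D\delta+2\kappa p\delta}=e^{-2p\delta(nD-\kappa)}. \tag{4}
$$

So if $nD>\kappa$ on $\mathcal E$ and $Q(\mathcal E)>0$, the gain is positive for every $\delta\ne0$.

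### Proof of Theorem 1

(a) Let $\pi_j$ execute only the first $j$ vetoes of Algorithm 1, so that $\pi_0=\pi$. Each $\pi_j$ is invariant.

On fixed reward streams, the simulated policy receives the same rewards in the same order under every $\pi_j$. Hence $\pi_{j+1}$ is obtained from $\pi_j$ by one swap. It occurs at the first round in which $\pi_j$ pulls an arm $a$ trailing by more than $k_t/N_a$.

Summing Eq. (3) over $(n,m)$ gives $R^\lambda(\mu,\pi_{j+1})\le R^\lambda(\mu,\pi_j)$. If a veto has positive probability, the inequality is strict for $j=0$ and $\delta\neq0$. Since $\pi_j$ agrees with $\mathrm{Veto}(\pi)$ in the first $j$ rounds, letting $j\to\infty$ proves (a).

(b) The integrated regret equals $\sum_t\mathbb E[\Delta_{A_t}]/t$. So Eq. (3) holds with $\beta^tw$ replaced by

$$
\tilde w(u)=\mathbb E_u\Big[\frac1t-\frac1{t+\sigma}\Big]=\sum_{i\ge0}\frac{\mathbb P_u(\sigma>i)}{(t+i)(t+i+1)}.
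$$

By Cauchy–Schwarz, Wald's second identity and Markov's inequality, for $i\ge1$,

$$
\Big|\frac d{du}\mathbb P_u(\sigma>i)\Big|\le\sqrt{\mathbb E_u[\sigma\wedge i]\,\mathbb P_u(\sigma>i)}\le\frac{\mathbb E_u[\sigma\wedge i]}{\sqrt i}.
$$

We also have

$$
\frac{\sigma\wedge i}{t+i+1}\le 2t\Big(\frac1t-\frac1{t+\sigma}\Big),\qquad
\sum_{i\ge1}\frac1{\sqrt i\,(t+i)}\le\int_0^\infty\frac{dx}{\sqrt x\,(t+x)}<\frac{3.5}{\sqrt t}.
$$

Together these give $|\tilde w'|\le7\sqrt t\,\tilde w$. The proof of (a) now applies with $7\sqrt t$ in place of $\kappa$, using Fatou's lemma in the last step. ∎

### Proof of Theorem 2

For large $n$ and much larger $m$ we have $c(n)-c(m)>\kappa/n$. Lemma B.4 and Theorem 1 then give strict domination. Below, arm 1 is optimal and the gap is $\Delta$.

*Lower bound.* Take $N=\lceil1/\lambda\rceil$ and $\Delta=c(N)/2$. With probability $1-o(1)$, both empirical means are within $c(n)/10$ of the truth at all counts $n\le16N$. Indeed, by the Gaussian maximal inequality, each of the $O(\log N)$ dyadic blocks of counts fails with probability at most $4\lambda^{\alpha/400}$.

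On this event, the index of arm 2 is at least $\mu_2+0.9\,c(N)$ at all counts up to $N$. The index of arm 1 at count $16N$ is at most $\mu_2+0.775\,c(N)$. So arm 2 is pulled $N$ times in the first $17N$ rounds. The regret is at least $(1-o(1))\Delta N\beta^{17N}$, which has the stated order.

*Upper bound.* Let $U$ be the last count at which either empirical mean errs by more than $\Delta/4$, or $0$ if there is none. The maximal inequality gives $\mathbb P(U\ge n)\le4e^{-n\Delta^2/32}$, so $\mathbb EU\le128/\Delta^2$.

Put $\varrho=\sqrt{2/\alpha}<1$. Let $\mathcal G$ be the event that, at every count $n$ of arm 1,

$$
\hat\mu_1\ge\mu_1-\Delta/2-\min\{\kappa/n,\ \varrho\, c(n)\}.
$$

Ville's inequality handles the first term of the minimum and a union bound handles the second. They give $\mathbb P(\mathcal G^c)\le e^{-\kappa\Delta}+8\lambda/\Delta^2$.

On $\mathcal G$, consider a real pull of arm 2 at a count $n>U/(1-\varrho)^2$. Then $\hat\mu_2\le\mu_1-3\Delta/4$, so the pull cannot come from a veto of arm 1. Hence $\pi^c$ requested arm 2, at simulated counts $n'\le N_1$ and $n$. Comparing the two indices gives $c(n)\ge(1-\varrho)c(n')$, and so

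$$
N_1\ge n'\ge(1-\varrho)^2n>U.
$$

Thus $\hat\mu_1-\hat\mu_2\ge\Delta/2$. The request was not vetoed, so $n\le2\kappa/\Delta$.

The regret is therefore at most

$$
\frac{128}{(1-\varrho)^2\Delta}+2\kappa+\frac{\Delta e^{-\kappa\Delta}+8\lambda/\Delta}{1-\beta}.
$$

This is $O(\lambda^{-1/2})$ for $\Delta\ge\sqrt\lambda$. For smaller gaps, use the bound $\Delta/(1-\beta)$. ∎

## Appendix D. Proofs in Section 4

### Proof of Theorem 3

For an ordered pair of arms $(a,b)$, let $\mathcal E$ be the event that $\pi^c$, run on these two arms alone, reaches the counts $(n,m)$ with

$$
\kappa/n<D<c(n)-c(m).
$$

This event has positive probability by Lemma B.4, and $I_a>I_b$ on it. Let $L$ be the smallest index that either arm has had up to and including these counts.

In the $K$-armed problem, swap when $\mathcal E$ holds and every other arm has initial index below $L$. In that case $\pi^c$ has so far played exactly as it would on the two arms alone, so the condition is observable. It will now pull $a$ until $I_a<I_b$, and then pull $b$. The swap therefore delays no other arm. The conditions for different ordered pairs are disjoint.

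The difference $L-M$ depends only on $(D,\mathbf r)$. Given the rewards of $a$ and $b$, the condition on the other arms thus has probability $H(M)$. The function $H$ is positive and nondecreasing, and it depends only on $(D,\mathbf r)$ and the other arms' means.

Write $\bar\mu=(\mu_a+\mu_b)/2$. The gain from $(a,b)$ and $(b,a)$ together is Eq. (3), with the two terms in the bracket multiplied respectively by

$$
H\big(\bar\mu+(p-\tfrac12)\delta+\zeta\big)\quad\text{and}\quad H\big(\bar\mu-(p-\tfrac12)\delta+\zeta\big).
$$

Since $m>n$, we have $p>1/2$. So for $\delta>0$ the first factor is at least the second. By Eq. (4), the gain is positive when $\mu_a\ne\mu_b$, and it is zero otherwise. Summing over pairs gives strict domination. The last claim follows by letting $m\to\infty$. ∎

### Proof of Theorem 4

Suppose $\pi^c$ is not strictly dominated. We use the notation of Appendix C, with $\delta\ge0$.

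**Step 1: a first bound.** By Lemma B.4 and Theorem 1, $c(n)-c(m)\le\kappa/n$ for all $n$ and $m$. Letting $m\to\infty$ shows that $c$ is bounded below. Letting $n\to\infty$ gives $\limsup c\le\inf c$. So $c$ converges to its infimum, which we normalize to $0$. Then

$$
\gamma_n\triangleq nc(n)\in[0,\kappa].
$$

**Step 2: a modification that helps at large gaps.** Since $c$ is not constant, there are counts with $c(n_0)-c(m_0)=2d>0$. Swap when $\pi^c$ reaches $(n_0,m_0)$ with $d<D<2d$. Write the gain (3) as $\delta^2\Gamma(\delta)$. The function $\Gamma$ extends continuously to $[0,\infty)$.

The ratio of the second term in Eq. (3) to the first is at most $e^{-2\ell d\delta}/(1-\beta)$. Hence there are positive constants $B$ and $C_0$ with

$$
\Gamma(\delta)\ge e^{-C_0\delta^2}\qquad\text{for }\delta\ge B. \tag{5}
$$

**Step 3: modifications at near-ties.** Fix counts $(n,m)$ and $0<\varepsilon\le1/n$. Suppose $\pi^c$ reaches these counts with $I_b=z$ and $I_a=z+s$, where $0<s<\varepsilon$. It pulls $a$ until $I_a<z$, and then pulls $b$ at least until $I_b<z$. Consider the modification that plays these two runs in the opposite order, here and in the mirror image.

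In terms of the walk formed by the rewards minus $z$, the run of $a$ has length

$$
\min\{i\ge1:S_i+\gamma_{n+i}<\gamma_n-ns\}.
$$

Let $w_{n,s}$ be its survival function. The run of $b$ has survival function $w_{m,0}$. With $u=\mu_a-z$ and $v=\mu_b-z$, exchanging the runs gains in expectation

$$
\frac{\beta^t\delta}{1-\beta}\,w_{n,s}(u)\,w_{m,0}(v).
$$

By Lemma B.4 and invariance, the density of reaching $(s,z)$ is a positive function of $s$ alone, multiplied by

$$
\exp\big(-nu^2/2-(\gamma_n-ns)u-mv^2/2-\gamma_mv\big).
$$

To integrate over $z$, substitute $u=\zeta-p\delta$ and $v=\zeta+q\delta$. Then $nu^2+mv^2=(n+m)\zeta^2+\ell\delta^2$. Define

$$
f_{n,s}(u)=e^{-(\gamma_n-ns)u}\,w_{n,s}(u),\qquad
J(\delta)=\mathbb E_\zeta\big[f_{n,s}(\zeta-p\delta)\,f_{m,0}(\zeta+q\delta)\big],
$$

$$
\chi_{n,m,s}(\delta)=\frac{J(\delta)-J(-\delta)}{\delta},\qquad
\psi_{n,m,s}(\delta)=e^{-\ell\delta^2/2}\,\chi_{n,m,s}(\delta),
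$$

with the values at $\delta=0$ defined by continuity.

The total gain is a positive constant times $\delta^2$ times a weighted average of $\psi_{n,m,s}(\delta)$ over $s\in(0,\varepsilon)$. Neither the constant nor the weights depend on $\mu$. We drop the subscript $s$ when $s=0$, and record three properties.

1. By Lemma B.2(c), $\chi_{n,m,s}$ and its derivative are at most $Ce^{C\delta}$ in absolute value, uniformly in $n,m,s$.
2. As $s\to0$, $\chi_{n,m,s}\to\chi_{n,m}$ locally uniformly. Indeed, $s$ only shifts the first step of the walk, so $|w_{n,s}-w_n|\le ns$. Property 1 gives equicontinuity.
3. $\psi_{m,n}=-\psi_{n,m}$.

**Step 4: separation.** Choose a positive continuous function $\omega$ on $[0,\infty)$ that equals $\Gamma$ on $[B,\infty)$. Restrict to $n,m>4C_0$, so that $\ell>2C_0$.

By Eq. (5), the functions $\Gamma/\omega$ and $\psi_{n,m,s}/\omega$ extend continuously to the compact interval $[0,\infty]$, with values $1$ and $0$ at infinity. Moreover, $\psi_{n,m,s}/\omega\to\psi_{n,m}/\omega$ uniformly as $s\to0$.

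Suppose some finite linear combination $\Psi$ of the $\psi_{n,m}$ satisfied $(\Gamma+\Psi)/\omega>0$ on $[0,\infty]$. By property 3, its coefficients can be taken nonnegative. Positivity persists when each $\psi_{n,m}$ is replaced by its average from Step 3, for small $\varepsilon$. Now choose one of the corresponding modifications, or that of Step 2, at random before play begins. With suitable probabilities the gain is positive for every $\delta\ne0$, contrary to our assumption.

So the affine space of functions $(\Gamma+\Psi)/\omega$ misses the open cone of positive functions. By the Hahn–Banach and Riesz theorems, some probability measure on $[0,\infty]$ annihilates every $\psi_{n,m}/\omega$ and gives $\Gamma/\omega$ a nonpositive integral. This measure must charge $[0,B)$. Restricting it to $[0,\infty)$ and dividing by $\omega$ gives a nonzero measure $\nu$ with

$$
\int e^{-C_0\delta^2}\,d\nu<\infty,\qquad\int e^{-\ell\delta^2/2}\,\chi_{n,m}(\delta)\,d\nu=0\quad\text{for all }n,m>4C_0. \tag{6}
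$$

**Step 5: large counts.** Let $x$ be the smallest point of the support of $\nu$. As $n,m\to\infty$, the probability measures proportional to $e^{-\ell\delta^2/2}d\nu$ concentrate at $x$. By the first part of Eq. (6), their integrals of $e^{C\delta}$ outside any neighborhood of $x$ also vanish. Property 1 then gives $\chi_{n,m}(x)\to0$.

The variance of $\zeta$ tends to zero, so $\zeta$ may be dropped from $J$ in this limit. Put

$$
\phi_n(y)=\log\frac{f_n(y)}{f_n(-y)}=\log\frac{w_n(y)}{w_n(-y)}-2\gamma_ny.
$$

The $f_n$ are uniformly bounded away from $0$ and $\infty$ on compact sets. Hence, as $n,m\to\infty$,

$$
\phi_n(px)-\phi_m(qx)\to0\qquad\text{if }x>0, \tag{7}
$$

$$
p\,\phi_n'(0)-q\,\phi_m'(0)\to0\qquad\text{if }x=0. \tag{8}
$$

Every sequence of counts tending to infinity has a subsequence $n_k$ along which $\gamma_{n_k+j}\to g_j\in[0,\kappa]$ for each $j\ge0$. Let $W_j$ be the survival function of

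$$
\sigma_j=\min\{i\ge1:S_i+g_{j+i}<g_j\}.
$$

Then $w_{n_k+j}\to W_j$ pointwise. By Lemma B.2(c), $\phi_{n_k+j}$ converges, together with its derivative, to the real analytic function

$$
\Phi_j(y)=\log\frac{W_j(y)}{W_j(-y)}-2g_jy.
$$

The logarithmic term is bounded. It remains to show that $g_0=\kappa$.

**Step 6: the case $x>0$ is impossible.** Fix $y\in(0,x)$ and choose $m_k$ with $m_k/(n_k+m_k)\to y/x$. Eq. (7) for the pairs $(n_k+j,m_k)$ shows that $\Phi_j(y)$ does not depend on $j$. By analyticity, $\Phi_j=\Phi_0$ on $\mathbb R$. Comparing slopes at infinity gives $g_j=g_0$. So $W_0$ is the survival function $W$ of the first descent, which is strictly increasing.

Next take $m_k/n_k\to\infty$ in Eq. (7). This gives $\Phi_0(x)=0$, that is,

$$
g_0=\frac1{2x}\log\frac{W(x)}{W(-x)}>0.
$$

Thus $\Phi_0$ does not depend on the subsequence, and $\phi_n\to\Phi_0$ along all integers. Eq. (7) now gives $\Phi_0(y)=\Phi_0(x-y)$ on $(0,x)$, and hence on $\mathbb R$. As $y\to\infty$, the left side tends to $-\infty$ and the right side to $+\infty$. This is a contradiction.

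**Step 7: the constant.** We now have $x=0$. Eq. (8) with $m_k/n_k\to\infty$ gives $\Phi_j'(0)=0$. By Lemma B.2(b), this means

$$
\mathbb E_0[S_G-g_j;\,G<\sigma_j]=0\qquad\text{for every }j\ge0. \tag{9}
$$

Let $T_0=0$, and let $T_1,T_2,\dots$ be the successive times at which $S_i+g_i$ reaches a new strict minimum. On $\{T_r\le G<T_{r+1}\}$, the minimum up to time $G$ is attained at $T_r$. Condition on $T_r=j\le G$ and apply Eq. (9) to the restarted walk:

$$
\mathbb E_0\Big[S_G-\min_{i\le G}(S_i+g_i);\ T_r\le G<T_{r+1}\Big]=0.
$$

Summing over $r$ and using Fact B.1,

$$
\mathbb E_0\min_{i\le G}(S_i+g_i)=\mathbb E_0S_G=0=\mathbb E_0\min_{i\le G}(S_i+\kappa).
$$

Since $g_i\le\kappa$, the two minima agree almost surely. On the event $\{G=0\}$ they equal $g_0$ and $\kappa$. Hence $g_0=\kappa$. ∎

### Proof of Theorem 5

A state is $s=(n,x)$, where $n$ is the vector of counts and $x$ is the vector of empirical means. Let $\mathbb E_s$ and $\|\cdot\|_s$ denote the expectation and the $L^2$ norm when the $\mu_j\sim\mathcal N(x_j,1/n_j)$ are independent. Let $\mathbb E^j$ integrate out $\mu_j$ alone. For a state and an arm $a$, write

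$$
d_j(x)=\max_ix_i-x_j,\qquad g=\max_iI_i-I_a,
$$

where the indices use $c_\lambda$. By Eq. (2), $d_a(x)\le g+\kappa$.

**Step 1: the regret difference.** Starting from $s$ under the instance $\mu$, compare two continuations. The first pulls $a$ and then follows $\pi^*$. The second follows $\pi^*$ at once. Let $F(\mu)=F_{s,a}(\mu)$ be the expected discounted reward of the first minus that of the second, with weight one on the current round. It vanishes when $a$ is the unique maximizer of the index.

Telescoping, as in Kakade and Langford (2002), gives

$$
R^\lambda(\mu,\pi^*)-R^\lambda(\mu,\pi)=\sum_t\beta^t\,\mathbb E^\pi_\mu\big[F_{s_t,A_t}(\mu)\big].
$$

Let $r_{n,a}(x)\in[0,1]$ be the probability that $\pi$ reaches the counts $n$ and then pulls $a$, given that the corresponding sample means equal $x$. By sufficiency, it does not depend on $\mu$. Put $t(n)=\sum_jn_j-K+1$.

Integrate the hypothesis of the theorem against the positive function $h$ of Step 4. The bounds below justify Fubini's theorem, and we obtain

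$$
0\le\sum_{n,a}\beta^{t(n)}\int_{g>0}r_{n,a}(x)\,\mathbb E_s[hF]\,dx. \tag{10}
$$

**Step 2: the mean of $F$.** For any sequence of charges $z_0,z_1,\dots$,

$$
\sum_i\beta^iz_i=(1-\beta)\sum_i\beta^i(z_0+\dots+z_i).
$$

Pulling $a$ first lowers the first partial sum by $g$, and by Fact B.5 it raises none of the others. Hence

$$
\mathbb E_sF\le-(1-\beta)g. \tag{11}
$$

**Step 3: distant arms have little influence.** We claim that

$$
\|F-\mathbb E^aF\|_s\le C,\qquad\|F-\mathbb E^jF\|_s\le Ce^{-d_j(x)}\quad(j\ne a). \tag{12}
$$

Run both continuations with the same future noise. Let $Y$ be the difference of their discounted sums of $\mu_{A_t}$, so that $F=\mathbb E[Y\mid\mu]$. Let $Y'$ be the same quantity after $\mu_j$ is replaced by an independent copy $\mu_j'$. Then $\|F-\mathbb E^jF\|_s^2\le\mathbb E(Y-Y')^2$.

Let $\bar Z_{i,k}$ be the average of the next $k$ noise terms of arm $i$, and put

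$$
\Xi=\|\mu-x\|_\infty+|\mu_j'-x_j|+\max_i\sup_{k\ge1}|\bar Z_{i,k}|.
$$

This variable has Gaussian tails, uniformly in $s$. In all four runs, the true and empirical means of each arm $i$ stay within $\Xi$ of $x_i$.

The bonus lies in $[0,\kappa]$, so $\pi^*$ pulls only arms with $d_i(x)\le2\Xi+\kappa$. It follows that $|Y+d_a(x)|$ and $|Y'+d_a(x)|$ are at most $C(1+\Xi)$. If $j\ne a$ and $d_j(x)>2\Xi+\kappa$, then arm $j$ is never pulled and $Y=Y'$. The tail bound on $\Xi$ now gives Eq. (12). The same argument gives $\|F\|_s\le C(1+d_a(x))$.

**Step 4: a prior with separated scales.** Order the coordinates as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. Put $y_k=\mu_{(k)}-\mu_{(k+1)}$ for $k<K$, and $y_K=|\mu_{(K)}|$. For $0<\eta<1$, define

$$
\eta_k=\eta^{2^{K-k}},\qquad h(\mu)=\exp\Big(-\sum_{k=1}^K\eta_ky_k\Big),\qquad\rho(\mu)=\max_k\,\eta_k\,e^{-(y_1+\dots+y_{k-1})}\le\eta.
$$

The rates $\eta_k$ increase with $k$. So if $\mu_j$ has rank $k$, then almost everywhere

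$$
|\partial_jh|\le2\eta_kh\le2h\min\{\eta,\ \rho\,e^{d_j}\}.
$$

The functions $\log h$, $\log\rho$ and $d_j$ are Lipschitz, uniformly in $\eta$. Together with the Gaussian Poincaré inequality, this gives

$$
\mathbb E_sh\ge h(x)/C,\qquad\|h-\mathbb E^jh\|_s\le\|\partial_jh\|_s\le Ch(x)\min\{\eta,\ \rho(x)e^{d_j(x)}\}.
$$

Expand $h$ and $F$ into martingale differences over the independent coordinates. Cauchy–Schwarz and Eq. (12) give

$$
|\mathrm{Cov}_s(h,F)|\le\sum_j\|h-\mathbb E^jh\|_s\,\|F-\mathbb E^jF\|_s\le Ch(x)\min\{\eta,\ \rho(x)e^{d_a(x)}\}.
$$

By Eq. (11), $\mathbb E_sh\cdot\mathbb E_sF\le-2c_1g\,h(x)$ for some $c_1>0$ depending only on $K$ and $\lambda$. If $g\ge1$ and $\eta$ is small, the covariance is at most $c_1g\,h(x)$. If $g<1$, then $d_a(x)\le1+\kappa$, and the covariance is at most $Ch(x)\rho(x)$. In both cases,

$$
\mathbb E_s[hF]\le-c_1g\,h(x)+Ch(x)\rho(x)\,\mathbf 1\{g\le C\rho(x)\}. \tag{13}
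$$

**Step 5: the error vanishes.** For fixed $n$ and $a$, the set $\{0<g\le\epsilon\}$ lies in the union of the $K-1$ slabs $\{0<I_j-I_a\le\epsilon\}$. It therefore meets each unit cube in volume at most $K\epsilon$. On a unit cube, $h$ and $\rho$ vary by bounded factors. Hence

$$
\int h\rho\,\mathbf 1\{0<g\le C\rho\}\,dx\le C\int h\rho^2\,dx.
$$

Bound $\rho^2$ by the sum of the squares of its $K$ terms, and integrate in the coordinates $y$. In the $k$-th term, each of $y_1,\dots,y_{k-1}$ contributes a bounded factor, and each $y_i$ with $i\ge k$ contributes $1/\eta_i$. Since $\prod_{i>k}\eta_i=\eta_k/\eta$,

$$
\int h\rho^2\,dx\le C\sum_{k=1}^K\frac{\eta_k^2}{\eta_k\eta_{k+1}\cdots\eta_K}=CK\eta.
$$

Insert Eq. (13) into Eq. (10), and use $r_{n,a}\le1$ and $\sum_n\beta^{t(n)}<\infty$. This yields

$$
\sum_{n,a}\beta^{t(n)}\int r_{n,a}(x)\,g\,h(x)\,dx\le C\eta.
$$

As $\eta\downarrow0$, we have $h\uparrow1$. By monotone convergence, $r_{n,a}=0$ almost everywhere on $\{g>0\}$. Sample means have densities under every instance, so $\pi$ almost surely pulls an arm of maximal index in every round. Ties have probability zero, and so $\pi$ takes the same actions as $\pi^*$. ∎
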